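# Broadcasting on trees: the threshold from a martingale flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair random bit is placed at the root of an infinite, locally finite tree $T$ and is copied along the edges, each copy being wrong independently with probability $\varepsilon\in(0,1/2)$. Evans, Kenyon, Peres and Schulman proved that distant levels retain information about the root if $(1-2\varepsilon)^2\,\mathrm{br}(T)>1$, and that the tail field is trivial if $(1-2\varepsilon)^2\,\mathrm{br}(T)<1$, where $\mathrm{br}(T)$ is the branching number. We give a short proof. When the bits of one level are revealed from left to right, the variances of the resulting martingale increments form a flow on $T$. A comparison of two conditional variances shows that this flow obeys the capacity constraints that define $\mathrm{br}(T)$. The same flow also yields the known conductance and cutset estimates.

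*AMS subject classification.* 60K35. *Key words and phrases.* Tree, Ising model, reconstruction, branching number, flow, martingale.

## 1. Introduction

Let $T$ be an infinite, locally finite tree with root $\rho$; leaves are allowed. Write $|v|$ for the distance from $\rho$ to $v$, $T_n$ for the $n$th level, and $T(v)$ for the set consisting of $v$ and its descendants. Fix $\varepsilon\in(0,1/2)$ and put $\theta:=1-2\varepsilon$. Take independent signs $\sigma_\rho$ and $\{\eta_v\}_{v\ne\rho}$ with $\mathbf E\sigma_\rho=0$ and $\mathbf E\eta_v=\theta$. The *spin* at a vertex $v$ with parent $p$ is
$$\sigma_v:=\sigma_p\,\eta_v .$$

Someone who sees the spins $\sigma_W$ on a finite set $W$ can guess $\sigma_\rho$ correctly with probability at best $(1+\Delta)/2$, where
$$\Delta=\Delta(T,W,\varepsilon):=\mathbf E\,\big|\mathbf E[\sigma_\rho\mid\sigma_W]\big| .$$
We denote by $I(\sigma_\rho;\sigma_W)$ the mutual information, in natural logarithms, and by $\mathcal T:=\bigcap_n\sigma(\sigma_v:|v|\ge n)$ the tail field.

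A *flow* is a nonnegative function $\mu$ on the vertices such that $\mu(u)$ equals the sum of $\mu$ over the children of $u$, for every $u$. A *flow to level $n$* is defined for $|u|\le n$ and satisfies this identity for $|u|<n$. The *branching number* $\mathrm{br}(T)$ of Lyons [13] is the supremum of those $\lambda\ge1$ for which some flow has $\mu(\rho)>0$ and $\mu(u)\le\lambda^{-|u|}$ for all $u$.

Our purpose is to give a simpler proof of the main theorem of Evans, Kenyon, Peres and Schulman [7].

**Theorem 1.1.** *Let $T$ be infinite and locally finite, and let $0<\varepsilon<1/2$.*

(i) *If $\theta>\mathrm{br}(T)^{-1/2}$, then $\inf_n\Delta(T,T_n,\varepsilon)>0$ and $\inf_n I(\sigma_\rho;\sigma_{T_n})>0$, and $\mathcal T$ is nontrivial.*

(ii) *If $\theta<\mathrm{br}(T)^{-1/2}$, then both infima are zero, and $\mathcal T$ is trivial.*

We deduce it from two statements about the variance
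$$V_n(f):=\operatorname{Var}\mathbf E[f\mid\sigma_{T_n}].$$
The first turns a flow into an estimator. It is the weighted majority bound of [7], without the electrical network.

**Theorem 1.2.** *If $\mu$ is a flow to level $n$ with $\mu(\rho)=1$, then*
$$V_n(\sigma_\rho)\ \ge\ \Big(\sum_{|u|\le n}\theta^{-2|u|}\mu(u)^2\Big)^{-1}.$$

The second turns the optimal estimator into a flow. This is the direction in which the difficulty lay, and it is where our argument is new.

**Theorem 1.3.** *Let $0\le m\le n$, and let $f$ be a function of the spins on levels $0,\dots,m$ with $|f|\le1$. Then there is a flow $\mu$ to level $n$ such that*
$$\mu(\rho)=V_n(f)\qquad\text{and}\qquad\mu(u)\le\theta^{2(|u|-m)}\quad\text{for all }|u|\le n .$$

The flow is explicit. Reveal the spins of $T_n$ from left to right, and let $\mu(u)$ be the mean square change in the conditional expectation of $f$ while the descendants of $u$ are being revealed. The flow identity is then Pythagoras' theorem. The capacity bound holds because noise can only increase the conditional variance of a spin, so that regressing a parent on its child gives a slope of at most $\theta$.

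Although Theorem 1.1 does not require them, we also recover the quantitative estimates of [7]. Here the mean $\theta_v\in(0,1)$ of $\eta_v$ may depend on $v$. Let $\Theta_v$ be the product of the $\theta_u$ along the path from $\rho$ to $v$, with $\Theta_\rho=1$. Give the edge from $v$ to its parent the resistance $R(v):=(1-\theta_v^2)\Theta_v^{-2}$.

**Theorem 1.4.** *Let $W$ be a finite nonempty set of vertices, let $\mathscr R$ be the effective resistance between $\rho$ and $W$, and put $V:=\operatorname{Var}\mathbf E[\sigma_\rho\mid\sigma_W]$. Then*
$$\frac1{1+\mathscr R}\le V\le\frac2{1+\mathscr R}.\tag{1}$$
*If a set $W_1$ meets every path from $\rho$ to $W$, then*
$$V\le1-\prod_{v\in W_1}(1-\Theta_v^2)\qquad\text{and}\qquad I(\sigma_\rho;\sigma_W)\le\sum_{v\in W_1}I(\sigma_\rho;\sigma_v).\tag{2}$$

*Organization.* Section 2 compares our argument with earlier ones. Sections 3–5 contain the whole proof of Theorem 1.1, and use nothing beyond basic facts about conditional expectations and martingales. Theorem 1.4 is proved in Section 6, and Section 7 contains concluding remarks.

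## 2. Background

**2.1. Earlier proofs.** The second moment method behind part (i) goes back to Kesten and Stigum [12], and was adapted to general trees in [7]. On regular trees, part (ii) is due to Bleher, Ruiz and Zagrebnov [4], with a shorter proof by Ioffe [10]. On general trees it was proved in [7], by constructing a channel from a tree with disjoint root-to-leaf paths, and in another way by Ioffe [11].

The shortest later proofs known to us are of two kinds.

- *Recursions.* Bayes' rule expresses the posterior at a vertex as a nonlinear function of the posteriors at its children, and one finds a functional that behaves well under this operation. Pemantle and Peres [18] use the expected log-likelihood ratio, and also settle the critical case. Formentin and Külske [8] use the symmetrized entropy. Borgs, Chayes, Mossel and Roch [5] use a second moment of the magnetization.
- *Information percolation.* Abbe and Boix-Adserà [1] and Polyanskiy and Wu [19] bound the information by a connection probability for percolation with parameter $\theta^2$. They use induction over the edges, together with a one-edge inequality for $\chi^2$-information or a strong data processing inequality. A related channel comparison appears in [9].

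To obtain Theorem 1.1(ii) from either kind of estimate, one still needs a description of $\mathrm{br}(T)$ by cutsets, percolation or conductance. One must also pass from the root spin to the full tail field.

The proof below never combines the posteriors of different subtrees, since orthogonality does all the work at a branching vertex. Its one model-specific estimate is $1-y^2\le1-\theta^2y^2$. It produces a flow directly, so the definition of $\mathrm{br}(T)$ suffices. It treats every local function at once, so tail triviality needs no further estimate.

**2.2. Borrowed ideas.** Bounding the increments of a Doob martingale by influences is a standard technique. The slope bound in Lemma 5.1 is a form of the known fact that external fields cannot increase the influence of one Ising spin on another. On trees this was used by Berger, Kenyon, Mossel and Peres [3] and by Martinelli, Sinclair and Weitz [16] to study Glauber dynamics, which also gives nonreconstruction on regular trees. For general ferromagnets see Ding, Song and Sun [6].

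The left-to-right order, and the derivation of the factor 2 in Section 6, are modeled on the treatment by Benjamini, Pemantle and Peres [2] of Lyons' percolation estimate [14]. The upper bound in (1) is not new as a statement, since it follows by combining [1] with [14]. What we have not seen elsewhere is the use of the martingale increments as a flow.

## 3. The branching number and proof of Theorem 1.1

We first reduce everything to variances. Put $M:=\mathbf E[\sigma_\rho\mid\sigma_W]$ and $V:=\mathbf EM^2$. Then $\Delta=\mathbf E|M|$ and $I(\sigma_\rho;\sigma_W)=\mathbf E\varphi(M)$, where
$$\varphi(x):=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)} .$$
Since $x^2/2\le\varphi(x)\le x^2$ on $[-1,1]$,
$$V\le\Delta\le\sqrt V,\qquad V/2\le I(\sigma_\rho;\sigma_W)\le V.\tag{3}$$

If $f$ depends only on levels $0,\dots,m$ and $n\ge m$, then $\mathbf E[f\mid\sigma_{T_n}]=\mathbf E[f\mid\sigma_v:|v|\ge n]$, because the variables $\eta_v$ with $|v|>n$ are independent of $(f,\sigma_{T_n})$. By backward martingale convergence,
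$$V_n(f)\ \downarrow\ \operatorname{Var}\mathbf E[f\mid\mathcal T]\qquad\text{as } n\to\infty.\tag{4}$$

**Proof of Theorem 1.1.** (i) Choose $\lambda>\theta^{-2}$ and a flow with $c:=\mu(\rho)>0$ and $\mu(u)\le\lambda^{-|u|}$. Then $\sum_{u\in T_k}\mu(u)^2\le c\lambda^{-k}$. Theorem 1.2, applied to $\mu/c$, gives
$$V_n(\sigma_\rho)\ge c\,\Big(\sum_{k\ge0}(\lambda\theta^2)^{-k}\Big)^{-1}>0\qquad\text{for all }n.$$
The claims follow from (3) and (4).

(ii) Let $f$ depend only on levels $0,\dots,m$, with $|f|\le1$, and suppose that $\lim_nV_n(f)>0$. The flows given by Theorem 1.3 converge pointwise along a subsequence of $n$. As $T$ is locally finite, the limit $\mu$ is a flow. It satisfies $\mu(\rho)>0$ and $\theta^{2m}\mu(u)\le\theta^{2|u|}$ for all $u$. Hence $\mathrm{br}(T)\ge\theta^{-2}$, contrary to the hypothesis.

Thus $V_n(f)\to0$ for every such $f$. Taking $f=\sigma_\rho$ in (3) shows that both infima vanish. By (4), $\mathcal T$ is independent of every cylinder event, and hence of itself. $\square$

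## 4. Second moment lower bound: Proof of Theorem 1.2

Put $S:=\theta^{-n}\sum_{w\in T_n}\mu(w)\sigma_w$, and let $v\wedge w$ denote the last common vertex of the paths from $\rho$ to $v$ and to $w$. Two spins at distance $d$ have correlation $\theta^d$. Therefore $\mathbf E[S\sigma_\rho]=1$ and
$$\mathbf ES^2=\sum_{v,w\in T_n}\mu(v)\mu(w)\,\theta^{-2|v\wedge w|}\le\sum_{|u|\le n}\theta^{-2|u|}\mu(u)^2,$$
because the pairs with $v\wedge w=u$ have total weight at most $\mu(u)^2$. Since $S$ is a function of $\sigma_{T_n}$, the Cauchy–Schwarz inequality gives
$$1=\Big(\mathbf E\big[S\,\mathbf E[\sigma_\rho\mid\sigma_{T_n}]\big]\Big)^2\le\mathbf E[S^2]\;V_n(\sigma_\rho).\qquad\square$$

## 5. Martingale upper bound: Proof of Theorem 1.3

Order the children of every vertex from left to right. Say that $w$ lies *to the left* of $u$ if the path from $\rho$ to $w$ branches off to the left of the path from $\rho$ to $u$. For $|u|\le n$, let $\mathcal F_u^-$ be generated by the spins of $T_n$ that lie to the left of $u$. Let $\mathcal F_u^+$ be generated by these together with the spins on $T_n\cap T(u)$. Define
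$$D_ug:=\mathbf E[g\mid\mathcal F_u^+]-\mathbf E[g\mid\mathcal F_u^-].$$
The operator $D_u$ is an orthogonal projection in $L^2$.

**Lemma 5.1.** *Let $|z|\le n$, and let $g$ be a function of finitely many spins, none of them at a proper descendant of $z$. There is a random variable $\beta$ with $|\beta|\le\max|g|$ such that*
$$D_ug=\beta\,D_u\sigma_z\qquad\text{for all }u\in T(z)\text{ with }|u|\le n.$$
*If $g$ is the spin at the parent of $z$, then $0\le\beta\le\theta$.*

**Proof.** Write $\mathcal G:=\mathcal F_z^-$. Since $\sigma_z$ takes only two values,
$$\mathbf E[g\mid\mathcal G,\sigma_z]=\alpha+\beta\sigma_z,$$
where $\alpha$ and $\beta$ are $\mathcal G$-measurable and $|\beta|\le\max|g|$. The variables $\eta_v$ at proper descendants of $z$ are independent of $(g,\mathcal G,\sigma_z)$, so adding them to the conditioning changes nothing. The enlarged field contains $\mathcal F_u^\pm$, and these in turn contain $\mathcal G$. Hence
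$$\mathbf E[g\mid\mathcal F_u^\pm]=\alpha+\beta\,\mathbf E[\sigma_z\mid\mathcal F_u^\pm],$$
and subtraction proves the first claim.

Now let $g=\sigma_p$, where $p$ is the parent of $z$, and put $y:=\mathbf E[\sigma_p\mid\mathcal G]$. Since $\sigma_z=\sigma_p\eta_z$ and $\eta_z$ is independent of $(\mathcal G,\sigma_p)$,
$$\beta=\frac{\operatorname{Cov}(\sigma_p,\sigma_z\mid\mathcal G)}{\operatorname{Var}(\sigma_z\mid\mathcal G)}=\frac{\theta\,(1-y^2)}{1-\theta^2y^2}\in[0,\theta].\qquad\square$$

**Proof of Theorem 1.3.** Define
$$\mu(u):=\mathbf E\big[(D_uf)^2\big].$$
Then $\mu(\rho)=V_n(f)$. If $|u|<n$ and the children of $u$ are $u_1,\dots,u_k$ in order, then
$$\mathcal F_u^-=\mathcal F_{u_1}^-\subset\mathcal F_{u_1}^+=\mathcal F_{u_2}^-\subset\dots\subset\mathcal F_{u_k}^+=\mathcal F_u^+ .$$
So $D_uf$ is the sum of the orthogonal martingale increments $D_{u_i}f$, and $\mu(u)=\sum_i\mu(u_i)$. (If $k=0$, then $\mathcal F_u^-=\mathcal F_u^+$ and $\mu(u)=0$.) Thus $\mu$ is a flow to level $n$.

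For $|u|<m$ the required bound follows from $\mu(u)\le\mathbf Ef^2\le1$. For $|u|\ge m$, let $z$ be the vertex at level $m$ on the path to $u$. Apply Lemma 5.1 once to $f$ and $z$, and then once for each edge between $z$ and $u$. This gives
$$|D_uf|\le|D_u\sigma_z|\le\theta^{|u|-m}\,|D_u\sigma_u| .$$
Since $\mathbf E[(D_u\sigma_u)^2]\le\mathbf E\sigma_u^2=1$, we get $\mu(u)\le\theta^{2(|u|-m)}$. $\square$

This completes the proof of Theorem 1.1.

## 6. Conductance and cutset bounds: Proof of Theorem 1.4

Let $W'$ consist of the first vertex of $W_1$ on each path from $\rho$ to $W$. Then $\sigma_W$ is a function of $\sigma_{W'}$ and of noise independent of $(\sigma_\rho,\sigma_{W'})$. So replacing $W$ by $W'$ cannot decrease $V$ or $I(\sigma_\rho;\sigma_W)$. When $W_1=W$, the replacement changes neither $V$ nor $\mathscr R$. After deleting irrelevant vertices, we may therefore assume that $T$ is finite and that $W=W_1$ is its set of leaves. We exclude the trivial case $W=\{\rho\}$.

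The construction of Section 5 applies with $W$ in place of $T_n$, and the last bound in Lemma 5.1 becomes $0\le\beta\le\theta_z$. Let $\mu(u):=\mathbf E[(D_u\sigma_\rho)^2]$. This is a flow from $\rho$ to $W$ with $\mu(\rho)=V$, and $V>0$ because $\sigma_\rho$ is correlated with each leaf. For leaves $v,w$, write $v\prec w$ if $v$ lies to the left of $w$.

**Lemma 6.1.** *For every $w\in W$,*
$$\sum_{v\preceq w}\mu(v)\,\Theta_{v\wedge w}^{-2}\le1.$$

**Proof.** Let $v\preceq w$ and $u:=v\wedge w$. The noise on the path from $u$ to $w$ is independent of $(\mathcal F_v^+,\sigma_u)$, so $D_v\sigma_w=(\Theta_w/\Theta_u)D_v\sigma_u$. Applying Lemma 5.1 along the path from $\rho$ to $u$ gives $D_v\sigma_\rho=b\,D_v\sigma_u$ with $0\le b\le\Theta_u$. Hence
$$D_v\sigma_\rho\cdot D_v\sigma_w=\frac{\Theta_w}{\Theta_u}\,b\,(D_v\sigma_u)^2\ \ge\ \frac{\Theta_w}{\Theta_u^2}\,(D_v\sigma_\rho)^2 .$$
Since $\sigma_w=\sum_{v\preceq w}D_v\sigma_w$ and each $D_v$ is an orthogonal projection,
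$$\Theta_w=\mathbf E[\sigma_\rho\sigma_w]=\sum_{v\preceq w}\mathbf E[D_v\sigma_\rho\cdot D_v\sigma_w]\ \ge\ \Theta_w\sum_{v\preceq w}\mu(v)\,\Theta_{v\wedge w}^{-2}.\qquad\square$$

**Proof of (1).** For a flow $\nu$ from $\rho$ to $W$, put
$$\mathcal E(\nu):=\sum_{v,w\in W}\nu(v)\nu(w)\,\Theta_{v\wedge w}^{-2}=\nu(\rho)^2+\sum_{u\ne\rho}R(u)\,\nu(u)^2 .$$
The equality holds because the resistances on the path from $\rho$ to any vertex $x$ add up to $\Theta_x^{-2}-1$. Thomson's principle [15] says that $\mathscr R$ is the minimum of $\sum R(u)\nu(u)^2$ over flows with $\nu(\rho)=1$. So the minimum of $\mathcal E$ over these flows is $1+\mathscr R$.

For any such $\nu$, the argument of Section 4 with $S=\sum_w\nu(w)\sigma_w/\Theta_w$ gives $V\ge1/\mathcal E(\nu)$. This proves the lower bound. For the upper bound, symmetry and Lemma 6.1 give
$$V^2(1+\mathscr R)\le\mathcal E(\mu)\le2\sum_{w\in W}\mu(w)\sum_{v\preceq w}\mu(v)\,\Theta_{v\wedge w}^{-2}\le2V.\qquad\square$$

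**Proof of (2).** As $\Theta_{v\wedge w}\le1$, Lemma 6.1 gives $\mu(w)\le\Theta_w^2\big(1-\sum_{v\prec w}\mu(v)\big)$. Equivalently,
$$1-\sum_{v\preceq w}\mu(v)\ \ge\ (1-\Theta_w^2)\Big(1-\sum_{v\prec w}\mu(v)\Big).$$
Iterating from left to right proves the first inequality.

For the second, put $i(z):=I(\sigma_\rho;\sigma_z\mid\mathcal F_z^-)$. The chain rule gives $I(\sigma_\rho;\sigma_W)=\sum_{w\in W}i(w)$, and $I(\sigma_\rho;\sigma_w)=\varphi(\Theta_w)$. It therefore suffices to show that $i(z)\le\varphi(\Theta_z)$ for all $z$. Equality holds at the root.

Let $z$ have parent $p$, and define $\psi$ on $[0,\log2]$ by $\psi(\varphi(x))=\varphi(\theta_zx)$. This function is increasing and vanishes at $0$. Its concavity is the statement of Mrs. Gerber's lemma [20], which we use only here. In particular, $\psi(s)-\psi(t)\le\psi(s-t)$ for $s\ge t$. Put
$$y:=\mathbf E[\sigma_p\mid\mathcal F_z^-],\qquad y':=\mathbf E[\sigma_p\mid\mathcal F_z^-,\sigma_\rho],\qquad s:=\mathbf E[\varphi(y')\mid\mathcal F_z^-],\qquad t:=\varphi(y).$$
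Then $s\ge t$ by convexity of $\varphi$, and two applications of Jensen's inequality give
$$i(z)=\mathbf E\big[\varphi(\theta_zy')-\varphi(\theta_zy)\big]\le\mathbf E\big[\psi(s)-\psi(t)\big]\le\psi\big(\mathbf E[s-t]\big).$$

Let $X$ list the leaf spins in $T(p)$ that lie to the left of $z$. Given $\mathcal F_p^-$ and $\sigma_p$, the vector $X$ is independent of $\sigma_\rho$. Therefore
$$\mathbf E[s-t]=I(\sigma_\rho;\sigma_p\mid\mathcal F_p^-,X)\le I(\sigma_\rho;\sigma_p,X\mid\mathcal F_p^-)=i(p).$$
By induction, $i(z)\le\psi(\varphi(\Theta_p))=\varphi(\Theta_z)$. $\square$

## 7. Concluding remarks

*The estimates of* [7]. By (3) and (1), $\Delta\ge1/(1+\mathscr R)$ and $I(\sigma_\rho;\sigma_W)\ge1/(2+2\mathscr R)$. This is Theorem 1.2 of [7], except for a factor $1/2$ in the information bound. That factor is missing from the printed statement, as noted in [9], and a single edge with small $\theta$ shows that it is needed.

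Theorem 1.3 of [7] follows from (2), (3), the bound $\varphi(x)\le x^2$, and the inequalities
$$1-P^2\le2(1-P)\le2\sum_{v\in W_1}\Theta_v^2,\qquad\text{where }P:=\prod_{v\in W_1}\sqrt{1-\Theta_v^2}.$$
We have not reproved the channel domination theorem or the majority vote inequality of [7].

*The critical case.* By (1) and (3), $\inf_n\Delta(T,T_n,\varepsilon)>0$ if and only if the effective resistance from $\rho$ to $T_n$ stays bounded. This recovers the reconstruction criterion of Pemantle and Peres [18], which remains valid when $\theta^2\,\mathrm{br}(T)=1$.

*More than two states.* The function $\mu$ of Section 5 is a flow for any spin system, but Lemma 5.1 relies on every function of a two-valued spin being affine. Some such restriction is unavoidable, because Mossel [17] showed that with sufficiently many states, reconstruction can be possible below the second-eigenvalue threshold.

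## References

[1] Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* **30** 1066–1090. See also arXiv:1902.02431, Appendix B.

[2] Benjamini, I., Pemantle, R. and Peres, Y. (1995). Martin capacity for Markov chains. *Ann. Probab.* **23** 1332–1346.

[3] Berger, N., Kenyon, C., Mossel, E. and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields* **131** 311–340.

[4] Bleher, P. M., Ruiz, J. and Zagrebnov, V. A. (1995). On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Statist. Phys.* **79** 473–482.

[5] Borgs, C., Chayes, J., Mossel, E. and Roch, S. (2006). The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels. In *Proc. 47th IEEE FOCS* 518–530.

[6] Ding, J., Song, J. and Sun, R. (2023). A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* **186** 477–492.

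[7] Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* **10** 410–433.

[8] Formentin, M. and Külske, C. (2009). A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton–Watson trees. *Electron. Commun. Probab.* **14** 587–596.

[9] Gu, Y., Roozbehani, H. and Polyanskiy, Y. (2020). Broadcasting on trees near criticality. arXiv:2005.07801.

[10] Ioffe, D. (1996). On the extremality of the disordered state for the Ising model on the Bethe lattice. *Lett. Math. Phys.* **37** 137–143.

[11] Ioffe, D. (1996). Extremality of the disordered state for the Ising model on general trees. In *Trees*, Progr. Probab. **40** 3–14. Birkhäuser, Basel.

[12] Kesten, H. and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* **37** 1463–1481.

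[13] Lyons, R. (1990). Random walks and percolation on trees. *Ann. Probab.* **18** 931–958.

[14] Lyons, R. (1992). Random walks, capacity and percolation on trees. *Ann. Probab.* **20** 2043–2088.

[15] Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks.* Cambridge Univ. Press.

[16] Martinelli, F., Sinclair, A. and Weitz, D. (2004). Glauber dynamics on trees: boundary conditions and mixing time. *Comm. Math. Phys.* **250** 301–334.

[17] Mossel, E. (2001). Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.* **11** 285–300.

[18] Pemantle, R. and Peres, Y. (2010). The critical Ising model on trees, concave recursions and nonlinear capacity. *Ann. Probab.* **38** 184–206.

[19] Polyanskiy, Y. and Wu, Y. (2018). Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

[20] Wyner, A. D. and Ziv, J. (1973). A theorem on the entropy of certain binary sequences and applications: Part I. *IEEE Trans. Inform. Theory* **19** 769–772.
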